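# Sharp Thresholds and Global Convergence for the Smoothing Newton Method in Rank-one Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a vector in $\mathbb R^d$ from $n$ magnitude measurements by Bures–Wasserstein gradient descent with dynamic smoothing (BWGD-DS). The superlinear convergence theorem of Maunu and Abreu for this method requires order $d\log^2 d$ Gaussian measurements, an initial error of order $1/\log^8 d$, and a smoothing rule that depends on the unknown signal. We prove doubly exponential convergence, with dimension-free constants and a computable rule, from a ball of fixed radius at every sampling ratio $n/d>2$. The ratio $2$ is sharp, and a one-line correction lowers it to the information-theoretic limit $1$. With $O(d)$ Gaussian measurements, BWGD-DS also converges from almost every starting point. After a small change to the smoothing weights, it reaches accuracy $\varepsilon$ from a random start in $O(\log d+\log\log(1/\varepsilon))$ iterations.

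## I. Introduction

Phase retrieval asks for a signal when only the magnitudes of its linear measurements are available. It arises in crystallography, optics and astronomy, where detectors record intensity alone. In the real case one observes $|a_i^Tv_\star|$ for $i=1,\dots,n$ and seeks $\pm v_\star$, or equivalently the rank-one matrix $v_\star v_\star^T$.

Convex methods lift the problem to a space of matrices [4]. Nonconvex gradient methods work with vectors and cost $O(nd)$ per step, but converge linearly [3], [7]. Bures–Wasserstein gradient descent (BWGD), introduced in [19], has the same cost per step and was observed to converge superlinearly. Maunu and Abreu [18] identified it as Newton's method for the nonsmooth amplitude loss, and proposed BWGD-DS to stabilize it.

Their main theorem assumes order $d\log^2d$ Gaussian measurements and relative initial error $O(1/\log^8d)$. The smoothing parameter is computed from the true error. The resulting order of convergence is $5/4$, inside a data-dependent ball of unquantified radius.

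In this paper we determine how many measurements, and how little smoothing, the method needs to converge superlinearly at a rate independent of the dimension. We then remove the initialization assumption.

### A. Contributions

- **Dimension-free superlinear convergence:** For any fixed $\gamma>0$ and $n\ge(2+\gamma)d$ sub-Gaussian measurements, BWGD-DS with a computable rule reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps from every point of a fixed ball. Any order below $4/3$ is attainable, without resampling.
- **Optimal sample size:** A corrected iteration with the same cost has this guarantee for $n\ge(1+\gamma)d$.
- **Matching lower bounds:** For the uncorrected method with smoothing proportional to the $\beta$th power of the loss, the thresholds are exactly $n/d=2$ and $\beta=2/3$.
- **Global convergence:** For $n\ge Cd$ Gaussian measurements, BWGD-DS converges from almost every start. From a random start it enters the superlinear regime in $O(\log d)$ steps if $n\ge Cd\sqrt{\log n}$. With extra smoothing of the largest measurements, $n\ge Cd$ suffices.

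### B. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_n=\|z\|/\sqrt n$ for $z\in\mathbb R^n$. The vector $z_B$ is the restriction of $z$ to an index set $B$. Positive constants $c,C$ may change between lines and never depend on $n$ or $d$. "With high probability" means with probability tending to one as $d\to\infty$.

## II. Background

Section II-A fixes the normalization of the problem. Section II-B describes the mechanism behind the local results, and Section II-C reviews earlier work.

### A. Problem Formulation

Let $A\in\mathbb R^{n\times d}$ have rows $a_i^T$, and factor $A^TA/n=LL^T$. The whitened matrix $\tilde A=AL^{-T}$ has rows $\tilde a_i^T$ and satisfies $\tilde A^T\tilde A=nI$. The scale $s=\|Av_\star\|_n$ is known from the data. Put
$$
u_\star=L^Tv_\star/s,\qquad x=\tilde Au_\star=Av_\star/s,\qquad y_i=|x_i|.
$$
Then $\|u_\star\|=\|y\|_n=1$. We measure error by $\operatorname{dist}(u)=\min_\pm\|u\pm u_\star\|$. The relative error of $sL^{-T}u$ as an estimate of $\pm v_\star$ is at most $\operatorname{dist}(u)$ times the condition number of $A$. Under our assumptions that condition number is bounded with high probability [21].

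Throughout, $\rho=d/n$, and $P=\tilde A\tilde A^T/n$ is the orthogonal projection onto the range of $A$.

### B. Connection to Sparse Error Correction

In terms of $z_t=\tilde Au_t$, unsmoothed BWGD is the alternating projection iteration
$$
z_{t+1}=Pw_t,\qquad w_{t,i}=y_i\operatorname{sign}(z_{t,i}).
$$
Near the solution $w_t-x$ is sparse, since it is supported on the wrong signs. We will show that small principal submatrices of $P$ are close to $\rho I$. An isolated wrong sign at index $i$ therefore produces $z_{t+1,i}\approx(1-2\rho)x_i$. It corrects itself if $\rho<1/2$ and persists if $\rho>1/2$.

### C. Related Work

**Newton-type methods.** Gauss–Newton methods converge quadratically with near-linear sample size, in [12] with resampling and in [14] for complex signals. The prox-linear method does so for $n\ge Cd$ [10]. Each step of these methods solves a new least squares problem or convex program. The steps considered here use two matrix-vector products.

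**Alternating minimization.** Superlinear convergence with exponent $3/2$ is known for mixed linear regression [13] and phase retrieval [6] when each iteration uses fresh samples. The observation that wrong signs are both few and small is central to [13]. With fixed complex Gaussian data, Waldspurger [24] proved local linear convergence for $n\ge Cd$, and Zhang [25] treated random starts with about $d^{3/2}$ measurements.

**Smoothing and global convergence.** Gao et al. [11] smooth the amplitude loss in proportion to $y_i$. Cai et al. [2] prove that two closely related smoothed losses have no spurious local minima for $n\ge Cd$. Theirs is the closest precedent for Theorem 3(a), but it gives neither a superlinear rate nor an iteration bound. Randomly initialized gradient descent was analyzed in [8] with order $d\log^{13}n$ samples. Chen, Shen and Xu [9] recently showed that randomly initialized approximate message passing reaches any fixed accuracy in $O(\log n)$ steps above a sampling ratio of about $1.13$.

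**Techniques.** Our use of restricted isometry for sparse errors follows Candès and Tao [5], and real phase retrieval is treated as robust regression in [20]. The correction in Section III-B uses the idea of the trace-free linear step of orthogonal AMP [17]. Bounding an escape time by comparing two trajectories is an idea of Jin et al. [15].

## III. Method

We first set the scale of the smoothing, then describe the correction, and finally state the algorithm.

### A. Regularized Objective Function

For $\mu\ge0$ and $K\in[1,\infty]$, define
$$
F_\mu(u)=\frac1{2n}\sum_{i=1}^n\Big(\sqrt{(\tilde a_i^Tu)^2+m_i^2}-\sqrt{y_i^2+m_i^2}\Big)^2,\qquad
m_i=\mu\max\Big\{\frac{\|\tilde a_i\|}{\sqrt d},\frac{y_i}K\Big\}.
$$
For $K=\infty$ this is the objective of [18] with $\epsilon=\mu^2/d$. A finite $K$ applies the smoothing of [11] to the largest measurements. We need it only for one case of Theorem 3(b).

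The gradient is $\nabla F_\mu(u)=u-\frac1n\tilde A^Tf_\mu(\tilde Au)$, where $f_\mu$ acts entrywise by
$$
f_{\mu,i}(z)=\frac{z\sqrt{y_i^2+m_i^2}}{\sqrt{z^2+m_i^2}},\qquad
f_{\mu,i}'(z)=\frac{m_i^2\sqrt{y_i^2+m_i^2}}{(z^2+m_i^2)^{3/2}}. \tag{1}
$$
We set $f_{0,i}(0)=0$.

The factor $1/d$ in $\epsilon$ matters. For $K=\infty$, formula (1) gives $\operatorname{Tr}\nabla^2F_\mu(u_\star)\le1/\epsilon$. A dimension-free strong convexity bound, such as the one stated in [18, Proposition 1], can therefore hold only for $\epsilon=O(1/d)$. Our proofs use no result of [18].

### B. Corrected Iteration

To remove the feedback described in Section II-B, we replace $Pw_t$ by $(Pw_t-\theta w_t)/(1-\theta)$ with $\theta=\rho$. The vector $x$ remains a fixed point. Taking $\theta=0$ gives the uncorrected method.

### C. Algorithm

**Algorithm 1.** Given $u_0$, $K$ and $\theta\in\{0,\rho\}$, set $z_0=\tilde Au_0$. For $t=0,1,\dots$, choose $\mu_t\ge0$, put $\epsilon_t=\mu_t^2/d$, and compute
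$$
w_t=f_{\mu_t}(z_t),\qquad
u_{t+1}=\frac{\epsilon_tu_t+\frac1n\tilde A^Tw_t}{1+\epsilon_t},\qquad
z_{t+1}=\frac{\tilde Au_{t+1}-\theta w_t}{1-\theta}. \tag{2}
$$

For $\theta=0$ and $K=\infty$, this is exactly the BWGD-DS update of [18], including its step size. Our computable rule has an exponent $\beta>0$ and a cap $\bar\mu>0$:
$$
\mu_t=\min\big\{\bar\mu,\ (2F_0(u_t))^{\beta/2}\big\}. \tag{3}
$$
Below the cap, $\epsilon_t$ is proportional to $F_0(u_t)^\beta$. The loss heuristic of [18] has exponent $1/4$. Since $2F_0(u)\le\operatorname{dist}(u)^2$, rule (3) always gives $\mu_t\le\operatorname{dist}(u_t)^\beta$.

**Computational complexity:** Whitening is done once and costs $O(nd^2)$. Each iteration costs $O(nd)$, including the evaluation of (3).

## IV. Theoretical Analysis

Sections IV-A and IV-B state the assumptions and the three theorems. The theorems are proved in Sections IV-C to IV-E. Two probabilistic propositions are deferred to Section IV-F.

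### A. Assumptions

**Assumption 1 (Noiseless Observations).** The signal $v_\star\in\mathbb R^d\setminus\{0\}$ is fixed and the magnitudes $|a_i^Tv_\star|$ are observed exactly. For a fixed $\gamma>0$, we have $(1+\gamma)d\le n\le e^{\sqrt d}$.

**Assumption 2 (Sub-Gaussian Measurements).** The entries of $A$ are i.i.d. with mean zero and variance one. Their sub-Gaussian norm and their density are bounded by a constant $M$.

The upper bound on $n$ serves only to control the largest rows and measurements. By scaling, we take $\|v_\star\|=1$ in the proofs.

### B. Main Theorems

Write $\delta_t=\|u_t-u_\star\|$. By symmetry, the local statements also hold around $-u_\star$.

**Theorem 1 (Local convergence).** *Let Assumptions 1 and 2 hold. Fix $\beta>2/3$ and $1<q<\min\{4/3,\sqrt{3\beta/2}\}$. Suppose that either*

1. *$\theta=0$ and $n\ge(2+\gamma)d$, or*
2. *$\theta=\rho$ and $n\ge(1+\gamma)d$.*

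*There are $R,C>0$, depending only on $\gamma,\beta,q,M$, such that the following holds with high probability. For every $K\in[1,\infty]$, every $u_0$ with $\delta_0\le R$, and every choice of $0\le\mu_t\le\delta_t^\beta$, including (3),*
$$
\delta_t\le(C\delta_0)^{q^{t-1}}\le2^{-q^{t-1}}\qquad(t\ge1). \tag{4}
$$
*For $t\ge C\log\log n$ we have $\operatorname{sign}(z_t)=\operatorname{sign}(x)$, so a step with $\mu_t=0$ returns $u_\star$ exactly. If $\theta=0$, then also $\delta_{t+1}\le Cn^3\delta_t^{1+2\beta}$ for these $t$.*

**Theorem 2 (Sharpness).** *Let Assumption 1 hold, let $A$ be standard Gaussian, and take $\theta=0$ and $K=\infty$. Each of the following holds with high probability.*

*(a) Let $n/d\to\lambda\in(1,2)$ and $\beta>2/3$. There is a nonempty open set of starts with $\delta_0\le n^{-1/2}$ from which no choice of $0\le\mu_t\le\delta_t^\beta$ gives convergence to $\pm u_\star$.*

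*(b) Let $n/d\to\lambda\in(1,\infty)$, and use (3) with fixed $\bar\mu$ and $0<\beta<2/3$. There is a start with $\delta_0\le n^{-3/2}$ such that $\delta_t\ge(2\lambda)^{-t-1}n^{-3/2}$ for all $t\le c\log n$.*

*(c) With the rule $\epsilon_t=2\sqrt{\delta_t}$ of [18, Theorem 1], every start with $\delta_0=d^{-1/2}$ has $\delta_t\ge\delta_0/2$ for all $t\le cd^{3/4}/\log n$.*

**Theorem 3 (Global convergence).** *Let Assumption 1 hold and let $A$ be standard Gaussian. Take $\theta=0$, fix $\beta,q$ as in Theorem 1, and use (3). For every sufficiently small constant $\bar\mu>0$ there are finite constants $K_0,C$ such that, if $n\ge Cd$, the following hold with high probability for $K\in\{K_0,\infty\}$.*

*(a) For Lebesgue-almost every $u_0$ there is a finite $t_0$ such that*
$$
\operatorname{dist}(u_{t_0+t})\le2^{-q^t}\qquad(t\ge0).
$$

*(b) Suppose that $K=K_0$, or that $K=\infty$ and $n\ge Cd\sqrt{\log n}$. Let $u_0\sim N(0,I/d)$ be independent of $A$. For every $p\in(0,1)$, one can take $t_0\le C\log(d/p)$ with probability at least $1-p-2e^{-cd}$ over $u_0$.*

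We compare these results with [18, Theorem 1].

**Sample complexity:** The requirement falls from order $d\log^2d$ to $(2+\gamma)d$, and to $(1+\gamma)d$ with the correction. No method has a lower threshold ratio. When $n=d$, every sign pattern gives an exact solution, and a second solution lies within $2/\sqrt n$ of $u_\star$.

**Initialization requirement:** Theorem 1 holds simultaneously on a ball of fixed radius. The start may therefore be computed from the same data, for instance by the method of [9]. Theorem 3 needs no initialization procedure.

**Convergence rate:** With $\beta=2$, bound (4) holds with any $q<4/3$ from the first step, and the final order of BWGD-DS is at least $5$. By Theorem 2(c), the earlier rule can need polynomially many steps to halve the error.

In Theorem 2(b), $\delta_t\ge e^{-Ct}$ at $t=\lfloor c\log n\rfloor$, which rules out every dimension-free superlinear bound. Thus, apart from the boundary cases, BWGD-DS with rule (3) has such a bound on a fixed ball if and only if $\lambda>2$ and $\beta>2/3$.

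### C. Proof of Theorem 1

The proof has three steps: (1) splitting the residual into sign errors and smoothing error, (2) bounding the next set of sign errors, and (3) solving the resulting recursion. Randomness enters only through the following proposition.

**Proposition 1.** *Under Assumptions 1 and 2, for every $a\in(0,1)$ there is $\Lambda=\Lambda(a,\gamma,M)$ such that, with high probability:*

- *(P1) $\max_i\big|\|\tilde a_i\|^2/d-1\big|=o(1)$.*
- *(P2) $\#\{i:y_i\le\tau\}\le\Lambda n\tau^a$ for all $\tau>0$.*
- *(P3) Every $k\times k$ principal submatrix of $P-\rho I$ has norm at most $\Lambda(k/n)^a{}^{/2}$, that is, $\Lambda\sqrt{(k/n)^a}$.*

We also need two scalar bounds. Put $\psi_m(y)=m^2/(y+m)$. This is increasing in $m$ and at most $m$.

**Lemma 1.** *Let $x\ne0$ be a scalar, $y=|x|$, $m\ge0$, and $f(z)=z\sqrt{y^2+m^2}/\sqrt{z^2+m^2}$.*

*(a) For all $z$, $|f(z)-x|\le2y+\psi_m(y)$ and $|f(z)-x|\le2|z-x|$.*

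*(b) If $z/x\ge b$ with $b\in(0,1]$, then $|f(z)-x|\le2b^{-2}\psi_m(y)$.*

*Proof.* We have $|f(z)|\le\sqrt{y^2+m^2}\le y+\psi_m(y)$ and
$$
|f(z)-z|\le\big|\sqrt{x^2+m^2}-\sqrt{z^2+m^2}\big|\le|x-z|.
$$
This proves (a). For (b), take $x>0$. The function $f$ is nondecreasing and $f(x)=x$, so the bound on $|f|$ handles $z\ge x$. For $bx\le z\le x$,
$$
0\le x-f(z)\le\frac{x^2-f(z)^2}{x}=\frac{m^2(x^2-z^2)}{x(z^2+m^2)}\le\frac{m^2x}{b^2(x^2+m^2)}\le\frac{2\psi_m(y)}{b^2}.\qquad\square
$$

For $k\in\{1,2\}$ and $\mu>0$, property (P2) implies
$$
\frac1n\sum_i\psi_\mu(y_i)^k
=\mu^{2k}\int_0^\infty\frac{k\,\#\{i:y_i\le\tau\}}{n(\tau+\mu)^{k+1}}\,d\tau
\le\frac{k\Lambda}{k-a}\,\mu^{k+a}. \tag{5}
$$

*Proof of Theorem 1.* Choose $a\in[2/3,1)$ so close to $1$ that, with $\sigma=a^2/(2+a)$,
$$
1+\sigma\ge q,\qquad\beta(1+a/2)\ge q^2. \tag{6}
$$
Work on the event of Proposition 1. Put
$$
\kappa=\frac{\rho-\theta}{1-\theta},\qquad H=\frac{P-\rho I}{1-\theta}.
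$$
In both cases of the theorem, $\|H\|\le(1-\theta)^{-1}\le C$, and there is $b=b(\gamma)\in(0,1/4]$ with $0\le2\kappa\le1-3b$. Define
$$
e_t=z_t-x,\qquad r_t=w_t-x,\qquad B_t=\{i:z_{t,i}/x_i<b\},\qquad\xi_t=\|x_{B_t}\|_n\le1.
$$
Assume for now that $\delta_t\le b^{1/\beta}$, so that $\mu_t\le b$.

*Step 1: the residual.* By (P1), $m_i\le\mu_t(2+y_i)$. Hence $\psi_{m_i}(y_i)\le8\psi_{\mu_t}(y_i)+2\mu_t^2y_i$. Apply Lemma 1(a) on $B_t$ and Lemma 1(b) off $B_t$. Together with (5), this gives a decomposition
$$
r_t=r_t'+r_t'',\qquad\operatorname{supp}r_t'\subseteq B_t,\qquad\|r_t'\|_n\le2\xi_t,\qquad\|r_t''\|_n\le C\mu_t^{1+a/2}. \tag{7}
$$
Since $\tilde A^Tx/n=u_\star$, the update (2) yields
$$
\delta_{t+1}\le\frac{\epsilon_t\delta_t+\|r_t\|_n}{1+\epsilon_t}\le2\xi_t+C\mu_t^{1+a/2}, \tag{8}
$$
$$
e_{t+1}=\kappa r_t+Hr_t+\frac{\epsilon_t}{(1+\epsilon_t)(1-\theta)}\tilde A\Big(u_t-u_\star-\tfrac1n\tilde A^Tr_t\Big). \tag{9}
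$$
Each entry of the last term is at most $C\epsilon_t\sqrt d\le C\mu_t^2$ in absolute value.

*Step 2: the next sign errors.* For $i\in B_{t+1}$, equation (9) and Lemma 1(a) give
$$
(1-b)y_i<|e_{t+1,i}|\le\kappa\big(2y_i+\mu_t(2+y_i)\big)+|(Hr_t)_i|+C\mu_t^2.
$$
Using $2\kappa\le1-3b$ and $\kappa\mu_t\le b$, we obtain $by_i\le|(Hr_t)_i|+C\mu_t$. So either $y_i\le C\mu_t$ or $y_i\le C|(Hr_t)_i|$. By (P2), indices of the first kind contribute at most $C\mu_t^{1+a/2}$ to $\xi_{t+1}$. With (7), this shows that
$$
\xi_{t+1}\le C\mu_t^{1+a/2}+C\|(Hr_t')_{B_{t+1}}\|_n. \tag{10}
$$

If $|B|=pn$, then by (P2) at least half of the indices in $B$ have $y_i>(p/(2\Lambda))^{1/a}$. Thus $\|x_B\|_n^2\ge cp^{1+2/a}$, or equivalently $p^{a/2}\le C\|x_B\|_n^\sigma$. Applying (P3) to $B_t\cup B_{t+1}$ in (10) gives
$$
\xi_{t+1}\le C\big(\mu_t^{1+a/2}+\xi_t^{1+\sigma}+\xi_t\xi_{t+1}^\sigma\big).
$$
If the last term is the largest, then $\xi_{t+1}\le C\xi_t^{1/(1-\sigma)}\le C\xi_t^{1+\sigma}$. In all cases,
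$$
\xi_{t+1}\le C\big(\mu_t^{1+a/2}+\xi_t^{1+\sigma}\big). \tag{11}
$$

*Step 3: the recursion.* Let $D_t=\max\{\delta_t,\xi_t^{1/q}\}$. By (6), (8) and (11), we have $\delta_{t+1}\le CD_t^q$ and $\xi_{t+1}\le CD_t^{q^2}$. Hence there is $C_1\ge1$ such that
$$
C_1D_{t+1}\le(C_1D_t)^q\quad\text{whenever }D_t\le b^{1/\beta}.
$$
On $B_0$ we have $y_i\le2|e_{0,i}|$, and $\|e_0\|_n=\delta_0$. Therefore $D_0^q\le2\delta_0$. For small $R$, induction shows that $D_t$ is nonincreasing and
$$
D_t\le(2C_1^q\delta_0)^{q^{t-1}}\le2^{-q^{t-1}}.
$$
This proves (4).

Finally, (P2) gives $\min_iy_i\ge cn^{-3/2}$. A nonempty $B_t$ thus has $\xi_t\ge cn^{-2}$, so $B_t$ is empty for $t\ge C\log\log n$. For such $t$ all signs are correct. Moreover, (1) and the mean value theorem give
$$
|r_{t,i}|\le b^{-3}(m_i/y_i)^2|e_{t,i}|\le Cn^3\mu_t^2|e_{t,i}|.
$$
If $\theta=0$ then $\|e_t\|_n=\delta_t$, and the first inequality in (8) gives the last claim. $\square$

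### D. Proof of Theorem 2

We keep the notation $e_t,r_t$ and work on the event of Proposition 1. Property (P3) bounds each entry of $P-\rho I$ by $Cn^{-a/2}$. Hence, for every vector $r$,
$$
\|(P-\rho I)r\|_\infty\le Cn^{-a/2}\|r\|_1. \tag{12}
$$

**Part (a).** Choose $a\in(10/11,1)$ with $\beta(1+a/2)>1$. Put $\tau=n^{-3/5}$ and $b=1/\lambda-1/2\in(0,1/2)$. Since $n\tau\to\infty$ and $s\to1$ in probability, with high probability some index $j$ has $y_j\in[\tau,4\tau]$. Let $x'$ be $x$ with its $j$th sign reversed. We show that, for a suitable constant $C_*$, the iteration preserves the conditions
$$
\delta_t<C_*\tau^{1+a/2},\qquad z_{t,i}/x_i'>b\ \text{ whenever }y_i\ge\tau. \tag{13}
$$

Under (13), $\max_im_i\le2\mu_t=o(\tau)$. For $y_i\ge\tau$, Lemma 1(b) applied to $x_i'$ gives
$$
|w_{t,i}-x_i'|\le2b^{-2}\psi_{m_i}(y_i)=o(\tau).
$$
For $y_i\le4\tau$, Lemma 1(a) gives $|r_{t,i}|\le9\tau$. Consequently $|r_{t,i}|\le C\psi_\tau(y_i)$ for all $i$. By (5),
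$$
\|r_t\|_n\le C'\tau^{1+a/2},\qquad\|r_t\|_1\le Cn\tau^{1+a},
$$
where $C'$ does not depend on $C_*$. Take $C_*=2C'$. The first inequality in (8) then preserves the first condition in (13).

By (12), $\|(P-\rho I)r_t\|_\infty\le C\tau n^{1-11a/10}=o(\tau)$. For $y_i\ge\tau$, equation (9) now gives
$$
z_{t+1,i}=(1-\rho)x_i+\rho x_i'+o(\tau).
$$
The ratio to $x_i'$ is $1+o(1)$ for $i\ne j$, and $2b+o(1)$ for $i=j$. The error terms are uniform in $i$ and $t$, so the second condition is preserved too.

The start $u_0=\tilde A^Tx'/n$ has $\delta_0\le8\tau/\sqrt n$ and $z_0=x+P(x'-x)$. It satisfies (13) by the same computation. Thus (13) defines a nonempty open set of starts, all with $\delta_0\le n^{-1/2}$. From this set the iterates stay near $u_\star$, while $z_{t,j}$ keeps the wrong sign forever.

**Part (b).** Choose $a<1$ with $a(1+\beta)>1$. Then choose $\nu\in(0,1/2)$ such that
$$
\beta(3/2+\nu)<1-\nu,\qquad4\nu<a(1+\beta)-1.
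$$
With high probability some $j$ has $y_j\le(\log n)/n$. Reversing the sign of $a_j$ does not change the iterates $u_t$, so assume $x_j>0$. Take $u_0=u_\star+n^{-2}\tilde a_j$. Then $\delta_0\le n^{-3/2}$ and $e_{0,j}=(1/\lambda+o(1))/n$. By Lemma 1(a), $\delta_{t+1}\le2\delta_t$.

We prove by induction that $e_{t,j}\ge(2\lambda)^{-t-1}/n$ as long as $(2\lambda)^{t+1}\le n^\nu$. If this holds at time $t$, then
$$
n^{-3/2-\nu}\le e_{t,j}/\sqrt n\le\sqrt{2F_0(u_t)}\le\delta_t\le n^{-3/2+\nu}.
$$
Hence $n^{-\beta(3/2+\nu)}\le\mu_t\le n^{-\beta}$, and $\|e_t\|+y_j=o(\mu_t)$. By (1) and the mean value theorem,
$$
r_{t,j}=(1+o(1))e_{t,j},\qquad|r_{t,i}|\le\frac{C\mu_t}{y_i+\mu_t}|e_{t,i}|\quad\text{for all }i.
$$
Cauchy–Schwarz and (5) give $\|r_t\|_1\le C(n\mu_t^a)^{1/2}\|e_t\|$. By (12),
$$
\|(P-\rho I)r_t\|_\infty\le Cn^{(1-a-a\beta)/2}\,n^{-1+\nu}=o(n^{-1-\nu}).
$$
Since $e_{t+1}=(\epsilon_te_t+Pr_t)/(1+\epsilon_t)$, we get $e_{t+1,j}=(1/\lambda+o(1))e_{t,j}$. This closes the induction, and $\delta_t\ge e_{t,j}/\sqrt n$ gives the claim.

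**Part (c).** With high probability $\max_iy_i\le C\sqrt{\log n}$. While $\delta_t\in[\delta_0/2,2\delta_0]$, property (P1) gives $|e_{t,i}|\le C$ and $m_i^2\ge cd^{3/4}$. By (1), the derivative $f'_{\mu_t,i}$ equals $1+O(d^{-3/4}\log n)$ between $x_i$ and $z_{t,i}$. Therefore
$$
\|u_{t+1}-u_t\|\le\|r_t-e_t\|_n\le C\delta_0d^{-3/4}\log n.
$$
Leaving the interval takes at least $cd^{3/4}/\log n$ steps. $\square$

### E. Proof of Theorem 3

While the cap in (3) is active, the algorithm applies the fixed map
$$
S(u)=u-\frac{\nabla F_{\bar\mu}(u)}{1+\epsilon}=\frac{\epsilon u+T(u)}{1+\epsilon},\qquad T(u)=\tfrac1n\tilde A^Tf_{\bar\mu}(\tilde Au),\qquad\epsilon=\bar\mu^2/d.
$$
We compare $S$ with the population map of alternating minimization, which also appears in [6]. Let $g\sim N(0,I)$ and $\phi=\arcsin(u^Tu_\star/\|u\|)$. Differentiating the identity $\mathbb E|g^Tu_\star||g^Tu|=\frac2\pi\|u\|(\cos\phi+\phi\sin\phi)$ in $u$ gives
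$$
\bar T(u):=\mathbb E\big[|g^Tu_\star|\operatorname{sign}(g^Tu)\,g\big]=\frac2\pi\Big(\phi\,u_\star+\cos\phi\,\frac u{\|u\|}\Big). \tag{14}
$$
In particular,
$$
2/\pi\le u^T\bar T(u)/\|u\|\le\|\bar T(u)\|\le1. \tag{15}
$$
Let $\Pi_u$ be the orthogonal projection onto $\{u,u_\star\}^\perp$, and put
$$
J(u)=\frac2{\pi\|u\|}\big(2u_\star u_\star^T+\Pi_u\big).
$$

**Proposition 2.** *In the setting of Theorem 3, there is an absolute constant $\alpha\in(0,0.01]$ with the following property. For every $\eta>0$ and every sufficiently small $\bar\mu>0$, there are $K_0,C$ such that, for $n\ge Cd$ and $K\in\{K_0,\infty\}$, with high probability:*

- *(G1) $\|S(u)-\bar T(u)\|\le\eta$ whenever $1/2\le\|u\|\le2$.*
- *(G2) If $\operatorname{dist}(u)>\eta$, then $(2F_0(u))^{\beta/2}\ge\bar\mu$.*
- *(G3) $DS(u)\succeq J(u)-0.02I$ on $\mathcal E'=\{u:0.4\le\|u\|\le1.01,\ |u^Tu_\star|\le\alpha\}$.*
- *(G4) If $K=K_0$ or $n\ge Cd\sqrt{\log n}$, then also $DS(u)\preceq J(u)+0.02I$ on $\mathcal E'$.*

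We use two published results on gradient iterations.

**Lemma 2** ([1, Theorem 3.2]). *Let $F$ be real analytic. Suppose a bounded sequence satisfies $F(u_t)-F(u_{t+1})\ge c\|\nabla F(u_t)\|\|u_{t+1}-u_t\|$ for some $c>0$, and that $F(u_{t+1})=F(u_t)$ implies $u_{t+1}=u_t$. Then the sequence converges.*

**Lemma 3** ([16, Theorem 2]). *Let $S:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $DS$ invertible everywhere. The starts whose orbits converge to a fixed point at which $DS$ has an eigenvalue of modulus greater than one form a set of measure zero.*

*Proof of Theorem 3.* Let $R$ be the radius in Theorem 1 for $n\ge3d$. Define a shell and its equatorial part by
$$
\mathcal S=\{u:1/2\le\|u\|\le1.01\},\qquad\mathcal E=\{u\in\mathcal S:|u^Tu_\star|\le\alpha\}.
$$
We take $\eta\le\min\{R,0.01\}$. By (G2), the algorithm follows $S$ until $\operatorname{dist}(u_t)\le R$. From then on, Theorem 1 gives the stated rate. It therefore suffices to study orbits of $S$.

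*Step 1: every nonzero orbit enters $\mathcal S$ and stays there.* By (G1) and (15), $S$ maps $\{1/2\le\|u\|\le2\}$ into $\mathcal S$. Also $\|S(u)\|\le\epsilon\|u\|+1+3\bar\mu$, so for small $\bar\mu$ every orbit eventually remains in $\{\|u\|\le2\}$.

For a unit vector $v$, formula (1) shows that $v^TS(\varrho v)/\varrho$ is positive and nonincreasing in $\varrho>0$. At $\varrho=1/2$ it is at least $2(2/\pi-0.01)>1.2$. Thus nonzero orbits never reach zero, and $\|S(u)\|\ge1.2\|u\|$ for $\|u\|\le1/2$. The claim follows.

*Step 2: orbits in $\mathcal S\setminus\mathcal E$ reach the local basin in bounded time.* For $|\phi|<\pi/2$, formula (14) shows that the angle $\phi^+$ of $\bar T(u)$ satisfies
$$
\tan|\phi^+|=\tan|\phi|+|\phi|/\cos^2\phi\ge2\tan|\phi|.
$$
Moreover $\bar T(u)\to\pm u_\star$ as $\phi\to\pm\pi/2$. Hence there is $N=N(\alpha,R)$ with $\operatorname{dist}(\bar T^N(u))\le R/2$ on $\mathcal S\setminus\mathcal E$. Formula (14) also gives a dimension-free modulus of continuity for $\bar T$ on $\mathcal S$. For $\eta$ small enough in terms of $N$ and $R$, property (G1) therefore yields $\operatorname{dist}(S^N(u))\le R$ on $\mathcal S\setminus\mathcal E$.

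*Step 3: almost no orbit remains in $\mathcal E$.* By (1), $DT\succeq0$. Thus $DS$ is positive definite everywhere, and $\nabla^2F_{\bar\mu}=I-DT\preceq I$. The latter bound implies
$$
F_{\bar\mu}(u)-F_{\bar\mu}(S(u))\ge\tfrac12\|\nabla F_{\bar\mu}(u)\|\,\|S(u)-u\|.
$$
The function $F_{\bar\mu}$ is analytic. By Lemma 2, an orbit that eventually remains in $\mathcal E$ converges to a fixed point in $\mathcal E$. At that point, (G3) gives
$$
u_\star^TDS\,u_\star\ge\frac4{1.01\pi}-0.02>1.
$$
Lemma 3 and Steps 1 and 2 now prove (a).

*Step 4: the escape time.* Assume (G4). For a vector $\Delta$, write $\Delta_\parallel=\Delta^Tu_\star$ and $\Delta_\perp=\Delta-\Delta_\parallel u_\star$. Suppose $u,u'\in\mathcal E$ and that $\Delta=u-u'$ satisfies the cone condition $\|\Delta_\perp\|\le|\Delta_\parallel|$. Then $\|\Delta\|\le3\alpha$, so the segment between $u$ and $u'$ lies in $\mathcal E'$.

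Let $\bar c\ge0.63$ be the average of $2/(\pi\|\cdot\|)$ on this segment, and put $\Delta^+=S(u)-S(u')$. Integrating $DS$ and using $\|DS-J\|\le0.02$ gives
$$
|\Delta_\parallel^+|\ge(2\bar c-0.03)|\Delta_\parallel|\ge1.2|\Delta_\parallel|,\qquad
\|\Delta_\perp^+\|\le(\bar c+0.03)|\Delta_\parallel|\le|\Delta_\parallel^+|.
$$
So the cone condition persists, and the separation grows geometrically while both orbits are in $\mathcal E$.

Consequently, on any line parallel to $u_\star$, the starts with $u_0,S(u_0),\dots,S^t(u_0)\in\mathcal E$ form a set of diameter at most $2\alpha(1.2)^{-t}$. Given its perpendicular component, the Gaussian start has a parallel component with density at most $\sqrt d$. The probability of remaining in $\mathcal E$ through time $t$ is thus at most $\sqrt d\,(1.2)^{-t}$. Finally, $u_0\in\mathcal S$ except with probability $2e^{-cd}$. Together with Step 2, this proves (b). $\square$

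### F. Supplemental Proofs

We use the Bernstein, Hanson–Wright, Chevet and Gaussian concentration inequalities in their standard forms [23]. We also use $\|A^TA/n-I\|\le C\sqrt{d/n}$ and $s\in[1/2,2]$, both of which hold with high probability.

#### 1) Proof of Proposition 1

**Controlling the projection.** Let $A_1,\dots,A_d$ be the columns of $A$, which are almost surely linearly independent. Let $Q_k$ project onto the orthogonal complement of the first $k$ columns. For a unit vector $v\in\mathbb R^n$, put
$$
\omega_k=v^TQ_kv,\qquad X_k=(v^TQ_{k-1}A_k)^2,\qquad N_k=A_k^TQ_{k-1}A_k,\qquad n_k=n-k+1.
$$
Then $\omega_k=\omega_{k-1}-X_k/N_k$, which rearranges to
$$
\frac{\omega_k}{n-k}-\frac{\omega_{k-1}}{n_k}=\frac{\omega_{k-1}-X_k}{(n-k)n_k}+\frac{X_k}{(n-k)N_k}\Big(\frac{N_k}{n_k}-1\Big).
$$
Sum over $k\le d$ and multiply by $n-d$. Since $\omega_0=1$, $\omega_d=1-v^TPv$ and $\sum_kX_k/N_k\le1$, we obtain
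$$
|v^TPv-\rho|\le|Z(v)|+\max_k\Big|\frac{N_k}{n_k}-1\Big|,\qquad
Z(v)=\sum_{k=1}^d\frac{(n-d)(\omega_{k-1}-X_k)}{(n-k)n_k}.
$$
The maximum does not depend on $v$. The projection $Q_{k-1}$ has rank $n_k\ge cn$ and is independent of $A_k$. By Hanson–Wright and a union bound, the maximum is at most $C\sqrt{(\log n)/n}$ with high probability.

Given the earlier columns, $X_k$ has mean $\omega_{k-1}$ and bounded sub-exponential norm. The coefficients in $Z(v)$ are at most $C/n$. Iterating the conditional moment generating function bound gives
$$
\Pr(|Z(v)|>\tau)\le2\exp\big(-cn\min\{\tau^2,\tau\}\big).
$$
For each support of size $k$, take a $1/4$-net of its unit sphere. Together these nets have at most $\binom nk9^k\le\exp(4k\log(en/k))$ points. Take $\tau=C\sqrt{(k/n)\log(en/k)}$ and a union bound over the nets and over $k$. With high probability, every $k\times k$ principal submatrix of $P-\rho I$ has norm at most
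$$
C\sqrt{(k/n)\log(en/k)}. \tag{16}
$$
This implies (P3).

**Controlling the row norms.** We have $\|\tilde a_i\|^2/d=P_{ii}/\rho$. If $n\le d^{3/2}$, then (16) with $k=1$ gives $|P_{ii}/\rho-1|\le C\sqrt{n\log n}/d=o(1)$. If $n>d^{3/2}$, then $\|A^TA/n-I\|\le Cd^{-1/4}$. Bernstein's inequality and $\log n\le\sqrt d$ also give $\max_i|\|a_i\|^2/d-1|\le Cd^{-1/4}$. This proves (P1) in both cases.

**Controlling the small measurements.** A linear combination, with unit-norm coefficients, of independent variables with densities at most $M$ has density at most $\sqrt2M$ [22, Theorem 1.2]. Put $\tau_k=(k/(\Lambda n))^{1/a}$. For large $\Lambda$, the probability that at least $k$ indices satisfy $|a_i^Tv_\star|\le2\tau_k$ is at most
$$
\binom nk(C\tau_k)^k\le\Big(\tfrac12(k/n)^{1/a-1}\Big)^k.
$$
The sum over $k\le n$ tends to zero by dominated convergence. Since $s\le2$, with high probability $\#\{i:y_i\le\tau_k\}<k$ for every $k$. If $\#\{i:y_i\le\tau\}=k\ge1$, it follows that $\tau>\tau_k$, which is (P2). $\square$

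#### 2) Proof of Proposition 2

We begin with a uniform law of large numbers. Its uniformity allows the vector $u_\star$ to depend on $A$.

**Lemma 4.** *Let $A$ be standard Gaussian, and let $\varphi:\mathbb R^3\to\mathbb R$ be continuous with $|\varphi(p)|\le C(1+\|p\|^2)$. For every $\zeta>0$ there is $C'$ such that, if $n\ge C'd$, then with high probability*
$$
\sup_{V\in\mathbb R^{d\times3},\ \|V\|_F\le3}\Big|\frac1n\sum_i\varphi(V^T\tilde a_i)-\mathbb E\varphi(V^Tg)\Big|\le\zeta.
$$

*Proof.* First replace $\tilde a_i$ by $a_i$, allow $\|V\|_F\le6$, and suppose that
$$
|\varphi(p)-\varphi(p')|\le C(1+\|p\|+\|p'\|)\|p-p'\|.
$$
When $\|A\|\le2\sqrt n$, the average and the expectation are Lipschitz in $V$ with a dimension-free constant. Bernstein's inequality on a net of size $e^{Cd}$ proves this case.

For general $\varphi$ and any $N\ge1$, there is a compactly supported Lipschitz function $\varphi_0$ with
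$$
|\varphi(p)-\varphi_0(p)|\le\zeta/8+C(\|p\|^2-N)_+,
$$
where $C$ is independent of $N$. The first case applies to $\varphi_0$ and to $(\|p\|^2-N)_+$. The latter has uniformly small mean for large $N$, so the claim extends to $\varphi$.

Finally, $V^T\tilde a_i=(L^{-T}V)^Ta_i$. The Gram matrices of $L^{-T}V$ and $V$ differ by $O(\sqrt{d/n})$. The expectation is a uniformly continuous function of the Gram matrix on bounded sets, which completes the proof. $\square$

Write $\mu=\bar\mu$. For scalars $z,x$, let $h(z,x)=z\sqrt{x^2+\mu^2}/\sqrt{z^2+\mu^2}$. We apply Lemma 4 with $V=(u,u_\star,v)$, where $v$ is a unit vector, and denote the three arguments of $\varphi$ by $(z,x,w)$.

**Bound (G1).** Put $\bar m=\mu(2+|x|)$ and
$$
W(z,x)=\bar m+|x|\Big(1-\frac{|z|}{\sqrt{z^2+\bar m^2}}\Big)\le\bar m+|x|\,(\bar m/|z|)^{1/8}.
$$
By (P1), both $f_{\mu,i}(z)$ and $h(z,x_i)$ are within $W(z,x_i)$ of $y_i\operatorname{sign}(z)$. For $\|u\|\ge1/2$ we have $\mathbb E|g^Tu|^{-1/2}\le C$, so Cauchy–Schwarz gives $\mathbb EW(g^Tu,g^Tu_\star)^2\le C\mu^{1/4}$.

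Apply Lemma 4 to $W^2$ and to $h(z,x)w$, with $\zeta=\mu^{1/4}$. This gives $\|T(u)-\bar T(u)\|\le C\mu^{1/8}$ for $1/2\le\|u\|\le2$. On this set $\|S(u)-T(u)\|\le C\epsilon$, so (G1) follows for small $\mu$.

**Bound (G2).** If $\|u\|\ge2$, then $2F_0(u)\ge(\|u\|-1)^2\ge1$. For $\|u\|\le2$, the quantity $\mathbb E(|g^Tu|-|g^Tu_\star|)^2$ is a continuous function of $(\|u\|,u^Tu_\star)$ that vanishes only at $u=\pm u_\star$. It is therefore at least some $c(\eta)>0$ when $\operatorname{dist}(u)\ge\eta$. Lemma 4 gives $2F_0(u)\ge c(\eta)/2$ there. This proves (G2) for small $\mu$.

**Bound (G3).** We have $\partial_zh=\sqrt{x^2+\mu^2}\,k_\mu(z)$, where $k_\mu(z)=\mu^2(z^2+\mu^2)^{-3/2}$ is an approximate identity of mass $2$. Let $p_u$ be the density of $g^Tu$. Then
$$
\mathbb E\big[\partial_zh(g^Tu,g^Tu_\star)(g^Tv)^2\big]=\int k_\mu(z)\Phi(z,\mu)\,dz, \tag{17}
$$
where
$$
\Phi(z,\mu)=p_u(z)\,\mathbb E\Big[\sqrt{(g^Tu_\star)^2+\mu^2}\,(g^Tv)^2\ \Big|\ g^Tu=z\Big].
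$$
For $0.4\le\|u\|\le1.01$ and $0\le\mu\le1$, this is a bounded continuous function of $z$, $\mu$ and the Gram matrix of $(u,u_\star,v)$. These Gram matrices lie in a compact set, so (17) converges uniformly to $2\Phi(0,0)$ as $\mu\to0$.

If $u\perp u_\star$, the standard normal moments $\mathbb E|g_1|=\sqrt{2/\pi}$ and $\mathbb E|g_1|^3=2\sqrt{2/\pi}$ give
$$
2\Phi(0,0)=\frac2{\pi\|u\|}\big(2(v^Tu_\star)^2+\|\Pi_uv\|^2\big)=v^TJ(u)v.
$$
By continuity there is an absolute $\alpha\in(0,0.01]$ such that, for all small $\mu$, (17) is within $0.01$ of $v^TJ(u)v$ on $\mathcal E'$. Fix such a $\mu$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ for $|x|\le K_0/4$ and to $0$ for $|x|\ge K_0/2$. Split
$$
DT(u)=\frac1n\sum_if'_{\mu,i}(\tilde a_i^Tu)\,\tilde a_i\tilde a_i^T=J_1(u)+J_2(u)
$$
by inserting the weights $\chi(x_i)$ and $1-\chi(x_i)$.

For indices contributing to $J_1$, property (P1) gives $m_i=(1+o(1))\mu$. Hence $f'_{\mu,i}(z)=(1+o(1))\partial_zh(z,x_i)$ uniformly in $z$ and $i$. Since $\partial_zh\le1+|x|/\mu$, inserting $\chi$ changes (17) by at most $0.002$ when $K_0$ is large. Lemma 4, applied to $\chi(x)\partial_zh(z,x)w^2$, now gives
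$$
\|J_1(u)-J(u)\|\le0.015\quad\text{on }\mathcal E'.
$$
Since $J_2\succeq0$, $DS=(\epsilon I+DT)/(1+\epsilon)$ and $\epsilon\to0$, this proves (G3).

**Bound (G4).** It suffices to show that $\sup_u\|J_2(u)\|\le0.002$. By (1) and (P1), $f'_{\mu,i}\le1+y_i/m_i\le1+2\min\{y_i,K\}/\mu$. Thus
$$
J_2(u)\preceq\frac1n\sum_ic_i\tilde a_i\tilde a_i^T,\qquad c_i=\Big(1+\frac{2\min\{y_i,K\}}\mu\Big)\mathbb 1(y_i>K_0/4).
$$
The weights $c_i$ depend only on $Av_\star$, which is independent of $A^\perp=A(I-v_\star v_\star^T)$. Conditionally on $Av_\star$, Chevet's inequality and Gaussian concentration give, with high probability,
$$
\|\operatorname{diag}(\sqrt{c_i})A^\perp\|^2\le C\Big(\sum_ic_i+d\max_ic_i\Big).
$$
Adding the component along $v_\star$, and using $\|L^{-1}\|\le2$ and $s\le2$, we obtain
$$
\sup_u\|J_2(u)\|\le\frac Cn\sum_ic_i(1+y_i^2)+\frac{Cd}n\max_ic_i.
$$
For $K_0\ge8$, the first term is at most
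$$
\frac C{\mu n}\sum_i|a_i^Tv_\star|^3\,\mathbb 1\big(|a_i^Tv_\star|>K_0/8\big).
$$
By the law of large numbers, this is below $0.001$ with high probability once $K_0$ is large.

For the second term, $\max_ic_i\le CK_0/\mu$ if $K=K_0$. If $K=\infty$, then $\max_ic_i\le C\sqrt{\log n}/\mu$ with high probability. In either case the sample size in (G4) makes this term at most $0.001$. $\square$

## V. Conclusion

We have shown that BWGD-DS converges superlinearly on a fixed ball, at a dimension-free rate, above the sampling ratio $2$ and the smoothing exponent $2/3$. Neither threshold can be lowered. A correction of the same cost works at every ratio above $1$. With a linear number of Gaussian measurements, the uncorrected method converges from almost every start.

Several questions remain. We do not treat the boundary cases $n/d\to2$ and $\beta=2/3$, and we do not claim that the order $4/3$ is optimal. The sampling constant in Theorem 3 is not explicit. For the original weights ($K=\infty$) and $n=Cd$, we prove global convergence but no bound on the time to reach the local basin. Noisy, complex and higher-rank problems are also left open.
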